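# A square-root connectivity threshold for oscillatory instability in mean-field networks of networks with response failures

Claude

*Autonomous unpublished manuscript*

**Excitatory networks with response failures oscillate in simulations, and so do their mean-field equations when driven by finite-size noise. We ask whether these equations can oscillate once the noise is removed. The nodes remember their last inter-stimulation interval and recover in an integer number $M\ge2$ of time steps. For in-degrees at least $k\ge2$, we prove that the unique steady state is linearly stable for every topology, all delays and every external rate if and only if $k^2\ge3M$. Below this threshold, weakly driven networks with in-degree $k$ and even loops have a periodic solution. The threshold is asymptotically sharp for arbitrary initial conditions as well: if $\kappa>3$, $k^2\ge\kappa M$ and $M$ is sufficiently large, every solution converges. We also prove linear stability, for all $M$, of two families containing the single network and the four-cluster network for which the equations were introduced.**

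A peak in the power spectrum of a large network can have two origins. The network may sustain an oscillation by itself, or it may have a damped mode that is continually excited by finite-size fluctuations[1]. Only the first survives in an infinite network. Here we examine this distinction for neurons with experimentally observed response failures[2,3]. Goldental, Uzan, Sardi and Kanter[4] derived stochastic mean-field equations for networks, and networks of networks, of such neurons. They solved the equations numerically, with noise, and found topology-dependent oscillation modes. They did not determine whether the equations can oscillate without noise.

Related questions have been studied for other nodal rules, in a single population. Refractory automata undergo oscillatory bifurcations[5], whereas two-dimensional maps for adaptive gains and synapses have weakly damped foci[6]. For integrate-and-fire neurons with depressing synapses, local stability was recently reduced to a spectral condition that is evaluated numerically in examples[7]. Global convergence for arbitrary topologies or delays is known for several continuous-time epidemic models[8,9].

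We show that the equations of ref. 4 can oscillate by themselves, and we locate exactly the connectivity above which no choice of topology and delays destabilizes their steady state. We then identify topologies that remain stable below this threshold, and finally treat large perturbations. All results concern the mean-field equations.

## Results

**The model.** Time $i$ is measured in steps of duration $d$. A neuron stimulated $\Delta$ steps after its previous stimulation fires with probability $\min(\Delta/M,1)$, where $M=1/(f_cd)\ge2$ is an integer and $f_c$ is the critical frequency. This is the case $\alpha=0$ of ref. 4, in which its equations for networks of networks are written. External stimulations arrive with probability $\varepsilon=f_{ext}d\in(0,1)$ per step.

There are finitely many sub-networks $g$, each divided into finitely many classes $c$ with fractions $C_c$. A neuron of class $c$ has $k_c$ incoming links. The $j$th comes from sub-network $g_j$ with an integer delay $d_j\ge1$. The stimulation probability $p_c(i)$ is given by

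$$q_c(i)=1-p_c(i)=(1-\varepsilon)\prod_{j=1}^{k_c}\left[1-R_{g_j}(i-d_j)\right],\tag{1}$$

and the firing fractions $y_c$ of a class and $R_g$ of a sub-network are

$$x_c(i)=\sum_{m=0}^{M-1}\prod_{n=1}^{m}q_c(i-n),\qquad y_c(i)=\frac{p_c(i)x_c(i)}{M},\qquad R_g(i)=\sum_{c\in g}C_c\,y_c(i).\tag{2}$$

These are Eqs. (4)–(8) and (S5) of ref. 4 without their noise terms. The susceptibility is $x_c/M$, because the mean of $\min(\Delta,M)$ equals $\sum_{m<M}\mathrm{Prob}(\Delta>m)$. Initial histories take values in $[0,1]$.

A link is *local* if it stays within a sub-network and has delay one. A *single network* has one sub-network and only local links. A steady state is *stable* if all multipliers of the linearized equations lie strictly inside the unit circle, and *unstable* if one lies outside it.

**Analytical approach.** We first locate the steady state. Put $Q_2=0.21$, $Q_3=0.06$, $Q_4=0.02$ and $Q_k=0.18/k^2$ for $k\ge5$.

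**Lemma 1.** *There is exactly one steady state $R^*$, and $0<R_g^*<1/M$. If all in-degrees are at least $k\ge2$, then every $y_c^*$ and $R_g^*$ is at least $(1-Q_k)/M$.*

*Proof.* Steady states solve $R_g=F_g(R):=\sum_cC_c(1-q_c^M)/M$, and one exists by Brouwer's theorem. The map $F$ is increasing, positive at zero and concave along rays. Hence $F(\lambda R)>\lambda F(R)$ for $0<\lambda<1$. If $R,R'$ are fixed points with $\lambda=\min_gR_g'/R_g<1$, then $R'\ge F(\lambda R)>\lambda R$ in every coordinate, a contradiction.

The number $\rho=M\min_gR_g^*$ satisfies $\rho\ge M\min_cy_c^*\ge1-e^{-k\rho}$. The lower bound follows by concavity, since $e^{-k(1-Q_k)}\le Q_k$. ∎

Fix a class, and let $p,q$ without an argument denote its steady values. Define

$$a=-\ln q,\qquad \ell_j=-\ln(1-R^*_{g_j}),\qquad u_j=e^{\ell_j}-1,\qquad U=\sum_ju_j .$$

Note that $a>\sum_j\ell_j$. Let $\ell_+=-\ln(1-1/M)$ and $T=(e^{\ell_+}-1)/\ell_+-1$. When all in-degrees are at least $k$, Lemma 1 gives (Supplementary)

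$$[1-(1+T)Q_k]\,\ell_+\le\ell_j\le\ell_+,\qquad u_j\le(1+T)\ell_j,\qquad T\le\min\Big\{\frac1{2(M-1)},\frac{M\ell_+^2}{2}\Big\}.\tag{3}$$

Differentiating Eqs. (1) and (2), a perturbation $\delta R_g/R_g^*=r_gz^i$ produces $\delta y/y^*=G(z)\sum_j\eta_jr_{g_j}z^{i-d_j}$, where

$$\eta_j=\frac{q\,u_j}{p},\qquad G(z)=1-p\sum_{m=1}^{M-1}\frac{q^{m-1}-q^{M-1}}{1-q^M}\,z^{-m}.\tag{4}$$

We write $\eta=\sum_j\eta_j$. The following bounds, proved in the Supplementary, do not depend on $M$.

**Lemma 2.** *For $|z|=1$ put $t=|z-1|^2/p$ and $P(t)=1-\frac32t+\frac7{16}t^2$. Then*

$$|G(z)|^2\le\max\Big\{1,\frac{t}{p+qt}\Big\}\le\frac4{(1+q)^2},\tag{5}$$

$$\mathrm{Re}\,[z^{-1}G(z)]\le1-\frac{p\,P(t)}{p+qt}\qquad\text{if }t\ge1.\tag{6}$$

Averaging over classes with the weights $w_c=C_cy_c^*/R_g^*$ gives the characteristic equation $r=A(z)r$. The matrix $A$ is a polynomial in $1/z$ without constant term. Let $\eta_c'$ be the sum of the $\eta_j$ over any chosen set of local links of class $c$. The steady state is stable if, for every $g$ and every $|z|=1$,

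$$\sum_{c\in g}w_c\Big\{\eta_c'\,\mathrm{Re}[z^{-1}G_c(z)]+(\eta_c-\eta_c')\,|G_c(z)|\Big\}<1.\tag{7}$$

Indeed, by Gershgorin's theorem all eigenvalues of $A(z)$ then have real part below one. So $\det(I-\lambda A(z))\ne0$ on the unit circle for $0\le\lambda\le1$, and the argument principle excludes zeros of $\det(I-A(z))$ in $|z|\ge1$.

**The connectivity threshold.** Call a network of networks *even* if its sub-networks can be given labels $e_g\in\{0,1\}$ such that every link from $g'$ to $g$ has a delay congruent to $e_g+e_{g'}$ modulo 2. For a strongly connected topology this means that every loop has even total delay. The role of common divisors of loop delays in cluster synchronization was pointed out in ref. 10. A *ring* is a directed cycle of sub-networks, each receiving all its links from its predecessor with one delay.

**Theorem 1.** *Let $k\ge2$.*

*(a) If $k^2\ge3M$, every network of networks whose in-degrees are all at least $k$ has a stable steady state, for every $\varepsilon$.*

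*(b) If $k^2<3M$, there is $\varepsilon_0(k,M)>0$ such that the following holds for $\varepsilon<\varepsilon_0$. Every even network whose in-degrees all equal $k$ has an unstable steady state and a non-constant solution of period two. If it is also a ring, the solution fails to converge for Lebesgue-almost every initial history.*

*Proof.* (a) Eq. (5) gives $\eta|G|\le U/\sinh a$. Put $a_0=\sum_j\ell_j<a$. The Supplementary shows that $k^2\ge3M$ implies

$$a_0^2/6+a_0^4/120\ge T.\tag{8}$$

Thus $U\le(1+T)a_0<\sinh a$, and Eq. (7) holds with $\eta'=0$.

(b) By uniqueness, all sub-networks have the same steady rate $R$, and all $\ell_j$ have a common value $\ell$. The Supplementary shows that, for small $\varepsilon$,

$$\Gamma:=\eta\,G(-1)>1.\tag{9}$$

For $\zeta\ge1$, conjugation by $\mathrm{diag}((-1)^{e_g})$ turns $A(-\zeta)$ into a nonnegative matrix. Here $G(-\zeta)>0$ because the coefficients in Eq. (4) decrease with $m$. The Perron root of this matrix equals $\Gamma$ at $\zeta=1$ and tends to zero as $\zeta\to\infty$. It therefore equals one at some $\zeta>1$, and $-\zeta$ is a multiplier.

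Next, set $R_g(i)=r$ when $i+e_g$ is even and $R_g(i)=r'$ otherwise. This is a solution exactly when $(r,r')$ is a fixed point of $(r,r')\mapsto(Y(r,r'),Y(r',r))$. Here $Y(r,r')$ is the output $y$ when the inputs, read backwards from the present, are $r,r',r,\dots$. This map sends the unit square into its interior, so its total fixed-point index is $+1$. At $(R,R)$ its Jacobian has eigenvalues $\Gamma>1$ and $F'(R)<1$, so the index there is $-1$. Another fixed point must exist, and it has $r\ne r'$ by Lemma 1.

For a ring, take as state the last $D_g+M-1$ values of each $R_g$, where $D_g$ is its outgoing delay. Up to sign, the Jacobian determinant of the update is the product of the derivatives of the new values with respect to their oldest inputs. It is nonzero on the open unit cube, so preimages of null sets are null. We use the centre-stable manifold theorem (ref. 11, Theorem III.7). It states that if a fixed point of a smooth local diffeomorphism has a multiplier outside the unit circle, then the points whose forward orbits stay in a small enough neighbourhood lie on a manifold of lower dimension. Consequently almost every orbit lies outside this neighbourhood infinitely often. Such an orbit cannot converge, since there is no other steady state. ∎

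The threshold can be read off from the case of even $M$ and $\varepsilon\to0$, where

$$\Gamma=\frac{k(e^\ell-1)}{\sinh k\ell}\approx1+\frac{1}{2M}-\frac{k^2}{6M^2}\qquad(1\ll k\ll M).$$

Theorem 1 shows that the resulting condition, $k^2f_cd<3$, is exact even for the smallest $k$ and $M$.

For the parameters of ref. 4, $M=10$, in-degrees 2 to 5 allow an instability, and in-degrees from 6 upwards exclude it. With $k=3$ and $\varepsilon=0.001$ one finds $R\approx0.095$ and $\Gamma\approx1.03$. The proof of (b) needs only $\Gamma>1$, so two such sub-networks that drive each other with equal delays oscillate without noise.

**Single networks and local links.** The examples of ref. 4 lie below the threshold, but their topology stabilizes them.

**Theorem 2.** *For all $M$ and $\varepsilon$, the steady state is stable in*

*(a) every single network in which at most $2/5$ of the neurons have in-degree exactly one;*

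*(b) every network of networks in which each neuron has at least three incoming links, at least one of which is local.*

*Proof.* (a) Index the classes by their in-degree, write $R=R^*<1/2$ and put $\delta=0.28R/(2-R)$. We have $P(t)\ge-0.18t$ for all $t\ge0$, and $P(t)>0$ for $t\ge3$. Lemma 2 therefore gives, on the whole unit circle,

$$\mathrm{Re}[z^{-1}G]\le1+\frac{0.54\,p}{1+2q}.$$

For in-degree $k\ge2$ put $r=\sqrt q\le1-R$. Then $U\le k(q^{-1/k}-1)\le2(1/r-1)$, so $\eta\le2r/(1+r)$. Using $2r(1+r)\le1+3q\le\frac43(1+2q)$, we obtain

$$\eta\,\mathrm{Re}[z^{-1}G]\le1-0.28\,\frac{1-r}{1+r}\le1-\delta .$$

The bound $1-\delta$ also holds for $k=0$, where $\eta=0$.

For $k=1$ we have $\eta=(1-\varepsilon)R/p<1$, and

$$\eta\,\mathrm{Re}[z^{-1}G]\le\eta+\frac{0.54R}{3-2R}\le\eta+\tfrac32\delta.$$

For this class $\rho_1:=w_1\eta=C_1(1-\varepsilon)x^*/M\le2/5$. With $\eta'=\eta$, the left side of Eq. (7) is at most

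$$\rho_1+\tfrac32\delta w_1+(1-w_1)(1-\delta)\le1-(w_1-\rho_1)(1-\tfrac52\delta).$$

If $w_1>0$ the right side is below one. If $w_1=0$ the left side equals $1-\delta$.

(b) By Theorem 1(a) we may assume $M\ge4$. Eq. (3) gives $T\le1/6$ and $\ell_j\ge0.93\ell_+$. Hence $\ell_j\le\vartheta a$ with $\vartheta=5/14$, and

$$\eta\le\frac{e^{\vartheta a}-1}{\vartheta(e^a-1)}=q^{(1-\vartheta)/2}\,\frac{\sinh(\vartheta a/2)}{\vartheta\sinh(a/2)}<q^{(1-\vartheta)/2}\le\sqrt{q+\vartheta p}.$$

For $t\le1/\vartheta=2.8$, Eq. (5) now gives $\eta|G|<1$.

For $t\ge2.8$ we have $P(t)\ge0.08t$, so $\mathrm{Re}[z^{-1}G]\le1-0.08p$. Let link 1 be local and take $\eta'=\eta_1$. The braces in Eq. (7) are at most

$$\frac{U-u_1[p/2+0.04(1-q^2)]}{\sinh a}\le\frac{a+Ta-u_1(0.58a-0.33a^2)}{\sinh a}.$$

Lemma 1 gives $u_1\ge0.94/(M-0.94)\ge0.92/(M-1)$, so $T\le0.55u_1$. Also $u_1\le\frac76\vartheta a=\frac5{12}a$. The numerator is thus at most $a+0.14a^3<\sinh a$. ∎

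Part (a) covers the Poisson network in Fig. 1 of ref. 4, where $C_1\approx0.15$. Part (b) covers the four-cluster network in its Fig. 4, with any delays between the clusters. In both cases small oscillations decay without noise, and the linearized stochastic equations fluctuate with amplitude proportional to $N^{-1/2}$, where $N$ is the number of neurons.

**Large perturbations.** A stable steady state can coexist with a large oscillation, as it does for refractory automata[5]. For large $M$ such coexistence cannot move the threshold at leading order.

**Theorem 3.** *For every $\kappa>3$ there is $M_0(\kappa)$ with the following property. If $M\ge M_0$ and all in-degrees are at least $\sqrt{\kappa M}$, then every solution of Eqs. (1) and (2) converges to $R^*$, for every topology, all delays and every $\varepsilon$.*

By Theorem 1(b), the statement is false for every $\kappa<3$. The proof is given in the Supplementary. It measures deviations with Volterra's function $v(\sigma)=\sigma-1-\ln\sigma$, as in refs. 8 and 9. The constant 3 is obtained by applying Jensen's inequality to *pairs* of consecutive terms of $x_c(i)$. Bursts of activity are controlled by longer blocks of terms and by an additional penalty.

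## Discussion

The mean-field equations for response failures can have a damped steady state or oscillate by themselves. Which of the two occurs depends on the topology, but an instability is possible only when some neurons have fewer than $\sqrt{3/(f_cd)}$ inputs. With the parameters of ref. 4, two mutually coupled sub-networks of in-degree three oscillate. Replacing one of the three links of each neuron by a local link stabilizes their steady state. Lemma 1 also shows that the bistable regimes suggested in ref. 4 cannot consist of two steady states of these equations.

The instability is weak, since $\Gamma\le1+1/(2(M-1))$, and it depends on the time step built into the equations. The equations treat inputs at different steps as independent, so the threshold need not carry over to a fixed sparse graph.

Theorems 1(a) and 2 are local, and we have not proved that the period-two solution is attracting. The value of $M_0$ provided by our proof is extremely large, so Theorem 3 says nothing about $M=10$. It remains open whether $k^2\ge3M$ always implies global convergence, whether the fraction $2/5$ in Theorem 2(a) can be removed, and how the threshold changes for nodes with longer memory, $\alpha>0$.

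## References

1. McKane, A. J. & Newman, T. J. Predator–prey cycles from resonant amplification of demographic stochasticity. *Phys. Rev. Lett.* **94**, 218102 (2005).
2. Vardi, R. *et al.* Neuronal response impedance mechanism implementing cooperative networks with low firing rates and μs precision. *Front. Neural Circuits* **9**, 29 (2015).
3. Goldental, A. *et al.* Broadband macroscopic cortical oscillations emerge from intrinsic neuronal response failures. arXiv:1511.00235 (2015).
4. Goldental, A., Uzan, H., Sardi, S. & Kanter, I. Oscillations in networks of networks stem from adaptive nodes with memory. *Sci. Rep.* **7**, 2700 (2017).
5. Rozenblit, F. & Copelli, M. Collective oscillations of excitable elements: order parameters, bistability and the role of stochasticity. arXiv:1101.6054 (2011).
6. Kinouchi, O. *et al.* Stochastic oscillations produce dragon king avalanches in self-organized quasi-critical systems. arXiv:1803.05537 (2018).
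7. Cormier, Q., Löcherbach, E. & Schmutz, V. On large networks of integrate-and-fire neurons with short-term synaptic plasticity. arXiv:2607.16017 (2026).
8. Guo, H., Li, M. Y. & Shuai, Z. A graph-theoretic approach to the method of global Lyapunov functions. *Proc. Amer. Math. Soc.* **136**, 2793–2802 (2008).
9. McCluskey, C. C. Complete global stability for an SIR epidemic model with delay — distributed or discrete. *Nonlinear Anal. Real World Appl.* **11**, 55–59 (2010).
10. Kanter, I. *et al.* Nonlocal mechanism for cluster synchronization in neural circuits. *EPL* **93**, 66001 (2011).
11. Shub, M. *Global Stability of Dynamical Systems* (Springer, 1987).

# Supplementary

**Proof of Eq. (3)**

The slope of $-\ln(1-R)$ on $[0,1/M]$ is at most $M/(M-1)$. Hence $\ell_+-\ell_j\le Q_k/(M-1)=Q_k(1+T)\ell_+$. The bound on $u_j$ holds because $(e^\ell-1)/\ell$ increases.

The first bound on $T$ follows from $1+T=1/((M-1)\ell_+)$ and $\ell_+\ge2/(2M-1)$. For the second, the power series of $T$ and $\ell_+\le\ln2$ give $T\le\frac{\ell_+}2(1+\frac{\ell_+}2)$, while $M\ell_+=\ell_+/(1-e^{-\ell_+})\ge1+\frac{\ell_+}2$.

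**Proof of Lemma 2**

Comparing coefficients in Eq. (4) gives

$$(z-q)G(z)=z-1+\beta S,\qquad S=\sum_{m=0}^{M-1}z^{-m},\qquad\beta=\frac{p^2q^{M-1}}{1-q^M}=\frac{2(\cosh a-1)}{e^{Ma}-1}.\tag{S1}$$

The first expression shows that $M\beta\le p$. The second shows that $\beta\le M^{-2}$, since $\cosh a-1\le(\cosh Ma-1)/M^2$.

Let $z=e^{\mathrm i\theta}$ with $0\le\theta\le\pi$, and let $s=|z-1|^2$. Then $|z-q|^2=p^2+qs$. The number $(\bar z-1)S=z^{-M}-1$ has real part $-s|S|^2/2$, so

$$(p^2+qs)|G|^2=s+\beta|S|^2(\beta-s).$$

If $s\ge\beta$, the right side is at most $s$. Otherwise it is at most $s+M^2\beta^2(1-s/\beta)\le s+p^2(1-s/p)=p^2+qs$. Together with $s\le4$, this proves Eq. (5).

Eq. (S1) also gives $1-z^{-1}G=(p-s-\beta S/z)/(z-q)$, whence

$$(p^2+qs)\left(1-\mathrm{Re}[z^{-1}G]\right)=(p-s)(p-s/2)+\beta E,\tag{S2}$$

where $E=\cos\theta-\cos(M+1)\theta-p\sum_{m=1}^M\cos m\theta$. With $\psi=(M+1)\theta/2$, summing the cosines gives the two forms

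$$E=\frac{\sin(M\theta/2)}{\sin(\theta/2)}\Big[2\sin\tfrac\theta2\,\sin(\psi+\tfrac\theta2)-p\cos\psi\Big]=-\frac s2+\Big[2\sin^2\psi-p\cot\tfrac\theta2\,\sin\psi\cos\psi+p\cos^2\psi\Big].$$

Assume $s\ge p$. If $\theta\le2\pi/(M+2)$, the first form shows that $E\ge0$. This is immediate when $\cos\psi\le0$. Otherwise $\theta/2\le\psi<\pi/2$, so $\sin(\psi+\theta/2)\ge2\sin(\theta/2)\cos\psi$, and the bracket is at least $(s-p)\cos\psi$.

If $\theta>2\pi/(M+2)$, then $s\ge32/(M+2)^2\ge8/M^2\ge8\beta$. The bracket in the second form is a nonnegative quadratic form, because $p^2\cot^2(\theta/2)\le4p^2/s<8p$.

In both cases $\beta E\ge-s^2/16$. The right side of Eq. (S2) is therefore at least $p^2P(t)$, which proves Eq. (6). ∎

**Proof of Eq. (8)**

Let $M\ge6$, so that $k\ge5$ and $T\le0.1$. By Eq. (3), $a_0^2\ge(1-0.4/k^2)k^2\ell_+^2$. Using $k^2\ge3M$, we have both $k^2\ell_+^2\ge6T$ and $k^2\ell_+^2\ge9/k^2$. Therefore

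$$\frac{a_0^2}{6}\Big(1+\frac{a_0^2}{20}\Big)\ge T\Big(1-\frac{0.4}{k^2}\Big)\Big(1+\frac{0.44}{k^2}\Big)\ge T.$$

The four remaining values of $M$ follow from $a_0\ge-k\ln[1-(1-Q_k)/M]$. For $M=3$, the initial bound $a_0\ge1.12$ is improved once by using $R_g^*\ge(1-e^{-3\cdot1.12})/3$.

| $M$ | smallest $k$ | $a_0\ge$ | left side of Eq. (8) $\ge$ | $T\le$ |
|---|---|---|---|---|
| 2 | 3 | 1.90 | 0.600 | 0.443 |
| 3 | 3 | 1.16 | 0.239 | 0.234 |
| 4 | 4 | 1.12 | 0.209 | 0.159 |
| 5 | 4 | 0.87 | 0.126 | 0.121 |

**Proof of Eq. (9)**

By Lemma 1, as $\varepsilon\to0$ the steady rate tends to the unique positive solution of $MR=1-(1-R)^{kM}$. By continuity it suffices to prove $\Gamma>1$ in this limit. There $a=k\ell$ and $Q:=q^M\le Q_k$. Convexity of $-\ln(1-R)$ gives $\ell\le(1-Q)\ell_+$.

A square is never congruent to 2 modulo 3, so $k^2\le3M-2<3\sqrt{M(M-1)}$. Since $\ell_+\le1/\sqrt{M(M-1)}$, it follows that

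$$\tau:=k^2\ell_+/3<1.$$

By Eq. (S1), $\Gamma=k(e^\ell-1)/\sinh a$ for even $M$, with an additional factor $1-\beta/2$ for odd $M$. We use $(e^\ell-1)/\ell\ge e^{\ell/2}$ and $(\sinh a)/a\le e^{a^2/6}$. For even $M$ they give $\ln\Gamma\ge\frac\ell2(1-\tau)>0$.

For odd $M$, put $\mu=2(\cosh a-1)/[a^2(1-\beta/2)]$. From $\beta/2=(\cosh a-1)Q/(1-Q)$ and $a^2\le3\tau(1-Q)\ell$ we get $-\ln(1-\beta/2)\le\frac32\mu\tau Q\ell$. Hence

$$\ln\Gamma\ge\frac\ell2\Big\{1-\tau\,[1+(3\mu-1)Q]\Big\}.$$

For $k=2,3,4$ we have $M\ge3,5,7$ and $\tau\le0.55,\,0.67,\,0.83$, respectively. In these cases $a\le0.82$ and $\mu\le1.2$, and the braces exceed $0.1$.

For $k\ge5$ we have $M\ge9$ and $a<3/k$, which gives $3\mu-1\le2.1$. Also $3\sqrt{M(M-1)}\ge3M-1.56\ge k^2+0.44$. Thus $\tau[1+(3\mu-1)Q]\le(1+0.38/k^2)/(1+0.44/k^2)<1$. ∎

**Proof of Theorem 3**

Every updated value satisfies $\varepsilon/M\le R_g(i)\le1-\varepsilon/2$, so all the sequences below are bounded after finitely many steps. Write $f\preceq f'$ if the partial sums of $f(i)-f'(i)$ are bounded above. This relation is unchanged when a bounded term is shifted in time.

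Fix $1<b<\min(2,\kappa/3)$, and then $0<\nu\le1/200$ with

$$\frac{1-\nu}{3/\kappa+\nu^2}>b.\tag{S3}$$

Throughout, $M$ is large in terms of $\kappa,b,\nu$ alone. By Lemma 1, all $R_g^*$, $y_c^*$ and $\ell_j$ equal $(1+o(1))/M$, and $a^2\ge(\kappa-o(1))/M$, uniformly over networks and $\varepsilon$.

Put $\sigma_0=\nu\sqrt M$ and $V_0(\sigma)=v(\sigma)-b(\sigma-1)^2/(2M)$. Let $V=V_0$ on $(0,\sigma_0]$, and continue $V$ by its tangent line. Then $V$ is convex, $V(1)=V'(1)=0$ and $V'(\sigma_0)\ge1-2/\sigma_0$. Define

$$\omega(R)=400M\big(R-20/\sqrt M\big)_+^2,\qquad\Psi_g(R)=v(R/R_g^*)+\omega(R),\qquad\varphi(x)=\Big(\ln\frac{x}{3\sqrt M}\Big)_+ .$$

We show that the accumulated cost $\Psi$ contracts on passing through a sub-network.

*Step 1: one link.* For $0<R<1$ let $\sigma=-\ln(1-\min(R,\frac12))/\ell_j$. We claim that

$$V(\sigma)+20M\cdot\mathbf 1\{R>\tfrac12\}\le\Psi_{g_j}(R).\tag{S4}$$

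The function $\Phi(\sigma)=v((1-e^{-\sigma\ell_j})/R^*_{g_j})$ has $\Phi(1)=\Phi'(1)=0$. Since $1/\sinh^2\xi\ge1/\xi^2-1/3$,

$$\Phi''(\sigma)=\frac{\ell_j^2}{4\sinh^2(\sigma\ell_j/2)}-\frac{\ell_j^2e^{-\sigma\ell_j}}{R^*_{g_j}}\ge\frac1{\sigma^2}-\frac bM .$$

Thus $\Phi\ge V_0$ everywhere. For $\sigma\ge\sigma_0$,

$$V-V_0=\frac{b(\sigma-\sigma_0)^2}{2M}-v(\sigma/\sigma_0)\le\frac{(\sigma-\sigma_0)^2}2\Big(\frac bM-\frac1{\sigma\sigma_0}\Big).$$

This is nonpositive for $\sigma\le100\sqrt M$.

If $\sigma>100\sqrt M$ and $R\le\frac12$, then $\sigma\le1.5MR$. Hence $V-V_0\le2.25MR^2$, whereas $\omega(R)\ge100MR^2$. At $R=\frac12$ the surplus exceeds $20M$, and $\Psi_{g_j}$ increases beyond that point. This proves Eq. (S4).

*Step 2: the susceptibility.* Fix a class. Let $h(i)$ be the value of $-\ln q(i)$ computed with every input rate capped at $\frac12$. Call step $i$ *marked* if some input exceeds $\frac12$, and let $\iota(i)$ be the indicator of this. Then $q(i)\le e^{-h(i)}$, with equality at unmarked steps. Put $H_m=h(i-1)+\dots+h(i-m)$.

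Give $m\in\{0,\dots,M-1\}$ a probability proportional to $e^{-am}$. Its mean is

$$\bar m=\frac1{e^a-1}-\frac M{e^{Ma}-1}.$$

Divide this range into consecutive blocks of length $L$, the last possibly shorter. We use either $L=1$, or a constant $L$ when $a<5/\sigma_0$, so we may assume $aL\ln L\le1$. Let $W_n$ be the probability of block $n$, let $Z_n$ be the sum of $e^{-H_m}$ over it, and set

$$J(i)=\sum_nW_n\ln(Z_n/W_n).$$

If none of the previous $M-1$ steps is marked, Jensen's inequality gives $\ln x(i)\ge J(i)$.

To treat marked steps, let $\mathcal H(\xi)=-\ln(1-e^{-\xi})+\xi/(e^\xi-1)$ be the entropy of the geometric law with ratio $e^{-\xi}$. It is decreasing, has integral $\pi^2/3$ over $(0,\infty)$, and is at most $1+\ln(1+1/\xi)$. The law $(W_n)$ has mean at most that of the geometric law with ratio $e^{-La}$, so its entropy is at most $\mathcal H(La)$. Hence

$$J\le\mathcal H(La)+\ln L\le\ln(3\sqrt M).\tag{S5}$$

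Suppose that the latest marked step before $i$ is $i-m_0$, with $m_0<M$, and put $n_0=\lfloor m_0/L\rfloor$. The cap does not affect the first $n_0$ blocks. If $n_0\ge1$, apply Jensen's inequality with $(W_n)$ conditioned on these blocks. The conditioned entropy is $\mathcal H(La)-\mathcal H(n_0La)$. Conditioning does not lower the mean of $\ln Z_n$, since $Z_n$ decreases with $n$. So $\ln x\ge J-\mathcal H(n_0La)$. If $n_0=0$, use $x\ge1$ and Eq. (S5).

Summing over $m_0$, each marked step causes a total loss of at most $L\ln L+2\pi^2/(3a)\le8/a$. At every step, $\ln x-J$ plus the loss is nonnegative, and by Eq. (S5) it is at least $\varphi(x)$. Therefore

$$\varphi(x)-\ln x\preceq-J+8\iota/a.\tag{S6}$$

Now let $D_m=H_m-am$ and $\gamma_L(i)=\ln\langle e^{-D_m}\rangle+\langle D_m\rangle\ge0$, where the averages are conditioned on the first block. Then $J-\ln x^*$ equals minus the overall mean of $D_m$, plus the $W_n$-weighted sum of the corresponding quantities for all blocks. For a full block $n$ that quantity is $\gamma_L(i-nL)$, and for the short block it is nonnegative. With $W\ge1-L/M$ the total probability of the full blocks,

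$$\ln x^*-J\preceq\bar m\,(h-a)-W\gamma_L.\tag{S7}$$

*Step 3: the firing rate.* With $Q(i)=q(i)\cdots q(i-M+1)$, Eq. (2) gives

$$x(i+1)=x(i)-My(i)+1-Q(i).\tag{S8}$$

Hence $y/y^*-1\preceq(q^M-Q)/(1-q^M)$. If no step in the window of $Q(i)$ is marked, then

$$Q(i)\ge q^M\Big[1-\sum_{m=0}^{M-1}(h(i-m)-a)\Big].$$

Otherwise this fails by at most $q^M(1+Ma)$. Each marked step lies in $M$ windows, and $\xi(1+\xi)\le2(e^\xi-1)$, so

$$\frac y{y^*}-1\preceq\frac{M(h-a)}{e^{Ma}-1}+\frac{2\iota}a.$$

Add Eqs. (S6) and (S7), and use $p(i)\ge1-e^{-h(i)}$. The result is

$$v(y/y^*)+\varphi(x)\preceq B_a(h/a)-W\gamma_L+\frac{10\iota}a,\qquad B_a(\sigma)=\frac{a(\sigma-1)}{e^a-1}-\ln\frac{1-e^{-a\sigma}}{1-e^{-a}}.\tag{S9}$$

*Step 4: the choice of blocks.* We deduce that

$$v(y/y^*)+\varphi(x)\preceq V(h/a)+10\iota/a.\tag{S10}$$

We have $B_a(1)=B_a'(1)=0$, and $B_a''=a^2/(4\sinh^2(a\sigma/2))$ decreases with $a$. Thus $B_a$ decreases with $a$. We will also use $1/\sinh^2\xi\le1/\xi^2-1/(3+\xi^2)$.

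Suppose first that $a\ge a_1:=5/\sigma_0$, and take $L=1$. On $(0,\sigma_0]$ we have $B_{a_1}''\le\sigma^{-2}-a_1^2/37\le V''$. Beyond $\sigma_0$, we have $B_{a_1}'\le a_1/(e^{a_1}-1)\le1-2/\sigma_0\le V'$. So $B_a\le B_{a_1}\le V$, as required.

Suppose now that $a<5/\sigma_0$. Combine Eq. (S9) for blocks of length 2, with weight $1-\nu$, and for blocks of a large length $L$, with weight $\nu$. For pairs, $\gamma_2(i)=\gamma(h(i-1))$, where

$$\gamma(h)=\ln\frac{1+e^{-h}}{1+e^{-a}}+\frac{h-a}{e^a+1}.$$

Its coefficient is $W'=1-\nu-o(1)$. Put $\widehat B(\sigma)=B_a(\sigma)-W'\gamma(a\sigma)$, so that $\widehat B(1)=\widehat B'(1)=0$. Since $\gamma''(h)=1/(4\cosh^2(h/2))$ and

$$\frac1{4\sinh^2(h/2)}-\frac1{4\cosh^2(h/2)}=\frac1{\sinh^2h},$$

we get

$$\widehat B''(\sigma)\le\frac1{\sigma^2}-\frac{W'}{3/a^2+\sigma^2}.$$

By Eq. (S3) this is at most $V''$ on $(0,\sigma_0]$. This is the step that requires $\kappa>3$. For $\sigma\ge\sigma_0$ we have $\widehat B'\le1$. As $a\sigma_0\ge\nu$, it follows that

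$$\widehat B(h/a)\le V(h/a)+\frac2\nu f,\qquad f=h\cdot\mathbf 1\{h\ge\nu\}.$$

The long blocks absorb the last term. Let $L$ be a multiple of 3 and let $M$ be so large that $La\le\nu/10$. Put $\Sigma=\sum_{L/3<m\le2L/3}f(i-m)$, which is either zero or at least $\nu$. In the second case, every $D_m$ in the last third of the first block exceeds every $D_m$ in its first third by at least $0.8\Sigma$. Each third has conditional probability at least $1/4$. Thus $X=D_m-\langle D_m\rangle$ has $\langle|X|\rangle\ge\Sigma/5$, and its negative part has $\langle X_-\rangle\ge\Sigma/10$. By convexity,

$$e^{\gamma_L}=\langle e^{-X}+X\rangle\ge\langle e^{X_-}-X_-\rangle\ge e^{\Sigma/10}-\Sigma/10.$$

Therefore $\gamma_L\ge c_\nu\Sigma$, with $c_\nu>0$ depending only on $\nu$, and so $(c_\nu L/3)f\preceq\gamma_L$. Choosing $L\ge12/(\nu^2c_\nu)$ gives $(2/\nu)f\preceq\nu W\gamma_L$. This proves Eq. (S10).

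*Step 5: large outputs.* Let $\Lambda(\xi)=\int_0^\xi\varphi$. This function is convex, nondecreasing and superadditive. Eq. (S8) gives

$$\Lambda(x(i+1))\le\Lambda\big(x(i)-My(i)\big)+\varphi(x(i+1))\le\Lambda(x(i))-\Lambda(My(i))+\varphi(x(i+1)).$$

Hence $\Lambda(My)\preceq\varphi(x)$. For $20\sqrt M\le\xi\le M$ and large $M$,

$$\Lambda(\xi)\ge\xi\ln\frac{\xi}{3e\sqrt M}\ge\frac{800\,\xi^2}M .$$

After division by $\xi$, the second inequality follows by concavity from its two endpoints. Since $\omega(y)=0$ for $My\le20\sqrt M$, we conclude that

$$2\omega(y)\preceq\varphi(x).\tag{S11}$$

*Step 6: summing over the network.* Let $\sigma_j$ be the quantity of Step 1 for link $j$, and put $\theta_j=\ell_j/a$. Then $\sum_j\theta_j<1$ and $h/a=(1-\sum_j\theta_j)+\sum_j\theta_j\sigma_j$. Convexity gives $V(h/a)\le\sum_j\theta_jV(\sigma_j)$. Also $10/a\le20M\theta_j$ for every $j$. Eqs. (S4), (S10) and (S11) now yield

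$$v(y_c/y_c^*)+2\omega(y_c)\preceq\sum_j\theta_j\Psi_{g_j}(R_{g_j}).$$

Average over the classes of $g$ with the weights $w_c\ge C_c/2$. Since $v$ and $\omega$ are convex,

$$\Psi_g(R_g)\preceq\sum_{c\in g}w_c\sum_j\theta_j\Psi_{g_j}(R_{g_j}).$$

The coefficients on the right sum to at most some $\rho<1$, because there are finitely many classes. Let $K_n=\max_g\sum_{i=1}^{n}\Psi_g(R_g(i))$. Then $K_n\le\rho K_n+O(1)$, so $K_n$ is bounded. Thus $\sum_iv(R_g(i)/R_g^*)<\infty$, and $R_g(i)\to R_g^*$ for every $g$. ∎
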